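# Stubborn learning with three players: chaos in the small-step limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the stubborn learning rule, a player shifts her mixed strategy by a step ε and turns back whenever her utility falls. We exhibit an open set of asymmetric three-player Prisoner's Dilemmas in which, for all small ε, the trajectories starting near the uniform profile oscillate forever. Each oscillation determines the next through an expanding tent map, up to an error of order ε. With a larger but fixed number of players, no algorithm decides whether the system, from a given initial state, ends near full cooperation as ε vanishes.

## 1 Introduction

The paper asks how far the analysis of *stubborn learning* by Laslier and Walliser (2015) can be extended. Their rule applies to a player with two actions:

- at each period, she raises or lowers the probability of one action by ε;
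- she repeats this change after a gain in utility, and reverses it after a loss.

Laslier and Walliser treat symmetric, zero-sum and twin 2×2 games, where they find that the system comes to rest or follows a simple cycle. In the Prisoner's Dilemma, it heads for cooperation and stops on a border. They regard the passage to more players as straightforward. The local analysis does extend, but we show that the short list of asymptotic behaviors does not.

The rule goes back to Huck, Normann and Oechssler (2004). The same authors (2005) prove that it yields cooperation in a two-person dilemma, and report the same outcome in simulations with more players. Izquierdo and Izquierdo (2015) show that the collusion it produces in oligopolies can be very sensitive to independent perturbations. We know of no earlier proof of chaos or undecidability for this rule.

Our main results are the following.

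With three players, there is an open set of Prisoner's Dilemmas in which the system, started near the uniform profile with a small step, runs through infinitely many large laps. Changing the initial strategies by $\varepsilon^\theta$, for some θ > 0, is enough to steer it to any lap of the attractor after $O(\log(1/\varepsilon))$ laps. Three players are needed, since in almost every two-player dilemma the system reaches a border when ε is small.

For fixed ε the number of states is finite, so chaos is a property of the limit ε → 0. It still leaves a trace on the exact asymptotic states. In one fixed game, suitable values of ε produce cycles made of arbitrarily many different laps.

With a larger, fixed number of players, it is undecidable whether the system, from a specified initial state, ends near full cooperation as ε → 0. This result, unlike the first, uses non-generic payoffs. All our examples are asymmetric.

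Related phenomena are known for other rules. Van Strien and Sparrow (2011) prove chaos for fictitious play in 3×3 games. Peixe and Rodrigues (2022) obtain strange attractors, partly numerically, near a replicator system on the cube in which each population also plays against itself. Andrade, Frongillo and Piliouras (2023) and Hirota (2026) obtain non-computability results for the replicator dynamics. These rules compare the payoffs of a player's actions, whereas a stubborn player uses one sign per period.

Our geometric ingredients come from the theory of non-smooth systems: sliding (Filippov 1988), folding at a corner (di Bernardo, Budd and Champneys 2001) and robust chaos (Banerjee, Yorke and Grebogi 1998). The difficulty is to realize them with the few displacements and separating surfaces that a 2×2×2 game offers.

Section 2 recalls the rule and Section 3 describes its local behavior. Section 4 deals with three players and Section 5 with many players.

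## 2 The learning rule

### 2.1 Framework: n-player dilemmas

Each of $n$ players either cooperates or defects, and player $i$ defects with probability $\alpha_i$. Her expected utility $u_i$ is a function on $[0,1]^n$ which is affine in each variable. Conversely, any $n$ such functions define a game. Write $\mathbf 1=(1,\dots,1)$, and $\mathbf 1_S$ for the indicator vector of a set $S$ of players.

A game is a Prisoner's Dilemma, or simply a *dilemma*, if for every $i$ and every $j\ne i$,

$$\partial u_i/\partial\alpha_i>0\ \text{ and }\ \partial u_i/\partial\alpha_j<0\ \text{ on the cube},\qquad u_i(\mathbf 0)>u_i(\mathbf 1).$$

Thus defection is strictly dominant and harms the others, and everybody prefers full cooperation to full defection. These conditions are open.

### 2.2 Formal definition

Let $\varepsilon=1/N$ with $N$ an integer. The initial state consists of a point $\alpha(0)$ of the grid $\{0,\varepsilon,\dots,1\}^n$ and directions $v(1)\in\{-1,1\}^n$. Then

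$$\alpha_i(t)=H[\alpha_i(t-1)+\varepsilon v_i(t)],\qquad v_i(t+1)=v_i(t)\,\operatorname{sign}\,[u_i(\alpha(t))-u_i(\alpha(t-1))],$$

where $H$ is the projection on $[0,1]$. When the utility difference is zero there is a *tie*, and the sign is drawn at random.

### 2.3 Payoff variations

For a direction $v$, put

$$U_i^v=v_i\,(v\cdot\nabla u_i)=U_i^{-v},\qquad y_i=U_i^{\mathbf 1}.$$

Consider a move in direction $v$ which is not truncated by a border, and let $m$ be its midpoint. The next direction of player $i$ is the sign of

$$v_i\,[u_i(m+\varepsilon v/2)-u_i(m-\varepsilon v/2)]/\varepsilon. \tag{1}$$

If $u_i$ has degree at most two, (1) equals $U_i^v(m)$. In a general three-player game, it equals $U_i^v(m)$ plus a constant of order $\varepsilon^2$.

The move is *joint* if $v=\pm\mathbf 1$. Any other move is *regular* if (1) is positive for all $i$, so that everybody then moves up.

## 3 System evolution

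### 3.1 Evolution at an interior point

We cut the trajectory into *rounds*. A round begins just after a joint move and ends with the next joint move. Its *centre* $m$ is the midpoint of the joint move which precedes it. Its *type* $S$ is the set of players who go up in its first move. Up to the constant just mentioned, $i\in S$ if $y_i(m)>0$ and $i\notin S$ if $y_i(m)<0$.

**Proposition 1.** *Away from the borders:*

*(i) A round of empty type has displacement $-\varepsilon\mathbf 1$, and a round of full type has displacement $\varepsilon\mathbf 1$. A round of any other type $S$ whose first move is regular has displacement $2\varepsilon\mathbf 1_S$.*

*(ii) From one round to the next, the centre shifts by the displacement if the preceding and the closing joint moves have the same direction. One must add $-\varepsilon\mathbf 1$ if they are down then up, and $\varepsilon\mathbf 1$ if they are up then down.*

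**Proof.** A round of empty or full type is a single joint move. In the remaining case the moves are $\varepsilon(2\mathbf 1_S-\mathbf 1)$ and $\varepsilon\mathbf 1$. After a joint move $\pm\varepsilon\mathbf 1$, the centre is the current position minus $\pm\varepsilon\mathbf 1/2$, which gives (ii). **QED**

### 3.2 Evolution with two players

**Proposition 2.** *Consider a two-player dilemma in which $y_1$ and $y_2$ have no common zero. For small ε, every trajectory without ties reaches a border.*

**Proof.** Suppose that it does not. Non-joint moves are regular, because $\partial u_i/\partial\alpha_i-\partial u_i/\partial\alpha_j>0$. Each $y_i(m)$ is an affine function of $s=m_1+m_2$, so the type depends only on $s$.

By Proposition 1, after at most one pause, $s$ falls by $2\varepsilon$ if the type is empty and rises by $2\varepsilon$ otherwise. Being bounded, $s$ eventually alternates between two adjacent values. The type is empty at the upper one and non-empty at the lower one.

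For small ε the latter type is not $\{1,2\}$, since $y_1$ and $y_2$ would both vanish between the two values. Hence it is some $\{i\}$, and $\alpha_i-\alpha_j$ grows without bound, a contradiction. **QED**

Almost every two-player dilemma satisfies the hypothesis and has no tie at an interior move for any $N$.

## 4 Three-player dilemmas

### 4.1 The game

In this section we use the coordinates $x=50\alpha-(30,10,0)$, also for derivatives. The strategy space becomes the box $[-30,20]\times[-10,40]\times[0,50]$, and the step becomes $h=50\varepsilon$. Define the game $G_0$ by

$$\begin{aligned}
2u_1&=-3x_1x_2+5x_1x_3-5x_2x_3+1000\,(2x_1-x_2-x_3),\\
2u_2&=4x_1x_2+6x_1x_3-6x_2x_3+1000\,(-2x_1+3x_2-x_3),\\
2u_3&=-2x_1x_2-2x_2x_3+29(x_3-x_1)+1000\,(-2x_2+2x_3).
\end{aligned}$$

Writing $z=U_3^{(1,-1,-1)}$, one finds

$$y_1=x_1-4x_2,\qquad y_2=5x_1-x_2,\qquad y_3=-x_1-2x_2-x_3,\qquad z=29-x_1-x_3.$$

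The terms without the factor 1000 have partial derivatives of size at most 600 on the box. Moreover $2\,\partial u_3/\partial x_1=-2x_2-29\le-9$. Hence all partial derivatives have the signs required of a dilemma. At the middle $(-5,15,25)$ of the box, $y=(-65,-40,-50)$. Passing from full cooperation to full defection changes the utilities by 50 times this vector, so $G_0$ is a dilemma.

Consider a non-joint move, and let $k$ be the player who goes against the two others. Unless $(i,k)=(3,1)$, the term with the factor 1000 contributes at least 2000 to $2U_i^v$, and the other terms at most 1800 in size. Hence every non-joint move is regular, except possibly $\pm(1,-1,-1)$. That move is followed by $(1,1,1)$ if $z>0$ at its midpoint. If $z<0$, it is followed by $(1,1,-1)$ and then by $(1,1,1)$.

These facts remain true, for small ε, in a neighborhood $\mathcal U$ of $G_0$ in the 24-dimensional space of games. We shall shrink $\mathcal U$ finitely many times. Constants in $O(\cdot)$ depend only on the game.

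### 4.2 State transition diagram

Table 1 lists the rounds that will occur, with their effects in $G_0$, in units of $h$. We choose $\mathcal U$ so that the non-zero effects keep their signs throughout the box.

*Table 1*

| Type | Displacement | $\Delta y_1$ | $\Delta y_2$ | $\Delta y_3$ | $\Delta z$ |
|---|---|---|---|---|---|
| $\{1,3\}$ | (2, 0, 2) | 2 | 10 | −4 | |
| $\{1\}$, $z>0$ | (2, 0, 0) | 2 | 10 | −2 | −2 |
| $\{1\}$, $z<0$ | (3, 1, −1) | −1 | 14 | −4 | −2 |
| $\{1,2\}$ | (2, 2, 0) | −6 | 8 | −6 | |
| $\{2\}$ | (0, 2, 0) | −8 | −2 | −4 | |
| $\emptyset$ | (−1, −1, −1) | 3 | −4 | 4 | |
| $\{3\}$ | (0, 0, 2) | 0 | 0 | −2 | |

Put $r(x)=(x_2-x_1)/3$ and $I=[3,29/4]$. For $r\in I$, let $P_0(r)$ be the point where $y_1=y_3=0$ and $r(x)=r$. The *circuit* $\Gamma(r)$ starts at $P_0(r)$ and has five legs.

1. Follow $(1,0,0)$ until $y_2=0$, at $P_1$. If $z$ vanishes first, at a point $P_*$, finish the leg in direction $(3,1,-1)$.
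2. Follow $(1,1,0)$ until $y_1=0$, at $P_2$.
3. Follow $(0,1,0)$ until $y_2=0$, at $P_3$.
4. Follow $(-1,-1,-1)$ until $y_3=0$, at $P_4$.
5. Follow the surface $y_3=0$, with $r(x)$ constant and $x_1$ decreasing, until $y_1=0$.

The circuit ends at a point $P_0(f(r))$, which defines the *return map* $f$. The turn at $P_*$ folds the circuits, and the last leg brings them back onto a single curve.

**Proposition 3.** *For every game in $\mathcal U$ and every $r\in I$, the circuit is well defined and interior to the box. Inside its five legs, the signs of $y$ are*

$$(+,-,-),\quad(+,+,-),\quad(-,+,-),\quad(-,-,-),\quad(-,-,0).$$

*The map $f$ is continuous and sends $I$ into its interior. It has two smooth branches meeting at a point $c$. It increases up to $c$ and decreases afterwards, with $1.42\le|f'|\le1.6$. In $G_0$, $c=5$ and*

$$f(r)=\min\Big\{\tfrac{64}{45}\,r,\ \tfrac{32}{63}\,(29-3r)\Big\}. \tag{2}$$

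**Proof.** Consider first $G_0$. Put

$$p=\min\{r/5,\ (29-3r)/14\},\qquad d=(191p+15r)/12.$$

On $I$ we have $r/14\le p\le r/5$ and $1/2<p\le1$. Table 2 gives the vertices. The point $P_*$ is reached before $y_2$ vanishes if and only if $r>5$.

*Table 2*

| | $x$ | $y_1$ | $y_2$ | $y_3$ |
|---|---|---|---|---|
| $P_0$ | $(-4r,\,-r,\,6r)$ | 0 | $-19r$ | 0 |
| $P_*$ | $(29-6r,\,-r,\,6r)$ | $29-2r$ | $145-29r$ | $2r-29$ |
| $P_1$ | $(-p,\,-5p,\,5r+5p)$ | $19p$ | 0 | $6p-5r$ |
| $P_2$ | $(16p/3,\,4p/3,\,5r+5p)$ | 0 | $76p/3$ | $-13p-5r$ |
| $P_3$ | $(16p/3,\,80p/3,\,5r+5p)$ | $-304p/3$ | 0 | $-4d$ |
| $P_4$ | $P_3-d\mathbf 1$ | $(45r-643p)/12$ | $-4d$ | 0 |

Note that $z(P_0)=29-2r>0$, and that $y_1(P_4)<0$ because $p\ge r/14$. The last leg has direction $(-1,-1,3)$, along which $y_1$ increases. The last two legs preserve $r(x)$, so $f(r)=r(P_3)=64p/9$. This is (2), and $f(I)=[232/63,\,64/9]$ is interior to $I$.

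The signs on the legs follow from those at the vertices. The points $P_0,P_*,P_1,P_2,P_3$ are interior to the box. So is $P_4$: its first two coordinates lie between those of $P_3$ and $P_0(f(r))$, and its third is $(45r-131p)/12>0$.

Now perturb the game. The gradients of $y_1$, $y_3$ and $r$ are independent, and each leg is transversal to the surface on which it stops or turns. By the implicit function theorem, both versions of the construction, with and without the turn, depend smoothly on $r$ and on the payoffs. The function $y_2(P_*(r))$ stays $C^1$-close to $145-29r$. It thus has a single zero $c$, near 5, at which the two versions coincide. The bounds on $f'$ follow from $1.42<64/45<32/21<1.6$.

Near a vertex where $y_i$ vanishes, its sign along a leg is fixed by a non-zero derivative, apart from $y_3=0$ on the last leg. Elsewhere $y_i$ is bounded away from zero. By compactness of $I$, the signs and strict inclusions persist. **QED**

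### 4.3 Properties of the trajectories

Let $B$ be the set of profiles $\alpha\in[0.49,0.51]^3$. A *lap* begins at each round whose type contains player 1 while the preceding type does not. Let $r_0,r_1,\dots$ be the values of $r(x)$ at the beginnings of the successive laps.

**Proposition 4.** *Let the game be in $\mathcal U$, let ε be small and let $\alpha(0)\in B$. Whatever the initial directions and the outcomes of ties, there are infinitely many laps. Lap $k$ lasts $O(1/\varepsilon)$ periods and follows $\Gamma(r_k)$ within $O(\varepsilon)$. Moreover, uniformly in $k$,*

$$r_k\in I,\qquad r_0=r(x(0))+O(\varepsilon),\qquad r_{k+1}=f(r_k)+O(\varepsilon).$$

**Proof.** We absorb the constants of Section 2.3 into $y_i$ and $z$. This changes no gradient and moves the circuits by $O(h^2)$.

Suppose that a lap begins with $r_k\in I$ and with its centre within $C_0h$ of $P_0(r_k)$. The constant $C_0$ is determined in case D. We follow the lap through four cases.

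*Case A: leaving $P_0$.* Here $y_2<0$ and $z>0$. The first round has type $\{1\}$ or $\{1,3\}$, so $y_1\ge0$ at its centre. The centre shifts by $h(2,0,0)$ or $h(2,0,2)$, possibly with $-h\mathbf 1$ added. Each of these three vectors raises $y_1$, so the following types still contain player 1.

From the second round on, nothing is added, and $y_3$ falls by an amount of order $h$ per round. Since $y_3=O(h)$ initially, the type settles on $\{1\}$ after a bounded number of rounds.

*Case B: the first three legs.* All rounds end with an upward move, so the centre shifts by the displacements of Table 1. The surfaces to be crossed are $z=0$ (possibly), $y_2=0$ near $P_1$, and $y_1=0$ near $P_2$. By Table 1, the displacements used on the two sides of each surface cross it in the same direction. Each surface is therefore crossed once, with an overshoot $O(h)$. The fact that $z$ is evaluated at distance $O(h)$ from the centre adds an error of the same order.

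This remains true when $z=0$ and $y_2=0$ are met almost together. Indeed both displacements of type $\{1\}$ raise $y_2$, and $z$ plays no role in type $\{1,2\}$.

Between crossings the centre moves parallel to the corresponding segment of the circuit. By transversality, hitting points are Lipschitz functions of starting points. Hence the system follows $\Gamma(r_k)$ within $O(h)$ up to $P_3$.

*Case C: the fourth leg.* Near $P_3$ the type is $\{2\}$ or empty. The possible shifts of the centre are $h(0,2,0)$, $-h\mathbf 1$, their sum, and zero. The first three lower $y_2$, and the last cannot occur twice in a row. After a bounded number of rounds $y_2$ is thus negative. The system then moves jointly down until $y_3\ge0$, within $O(h)$ of $P_4$.

*Case D: sliding.* As long as $y_1,y_2<0$, the type is $\{3\}$ when $y_3>0$ at the centre, empty when $y_3<0$, and either one in a tie. Both displacements preserve $r(x)$ exactly. The first lowers $y_3$ and the second raises it, by amounts of order $h$. Since the centre is within $h$ of the position, $|y_3|$ stays below $C_1h$, where $C_1$ depends only on the game.

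In particular, the number of consecutive rounds of type $\{3\}$ is bounded, and $x_1$ decreases at a rate of order $h$ per period. The system therefore follows the curve $y_3=0$, $r(x)=r'$, where $r'=f(r_k)+O(h)$. Along this curve $y_2$ stays negative and $y_1$ increases, until player 1 enters the type and a new lap begins.

At that moment $y_1\ge0$ at the centre, while $y_1\le0$ at the preceding centre. Hence $|y_1|$ and $|y_3|$ are bounded by a multiple of $h$ which does not depend on the errors of cases A to C. The centre is thus within $C_0h$ of $P_0(r')$, with $C_0$ depending only on the game. Finally $r_{k+1}=r'\in I$ for small $h$, since $f(I)$ is interior to $I$. This closes the induction.

*Initial phase.* A joint move occurs within three periods. In $G_0$, on $B$, we have

$$y_1\le-62.5,\qquad y_2\le-37,\qquad -52\le y_3\le-48,\qquad 19/3\le r(x)\le7.$$

The system moves jointly down by at most $13+O(h)$ before reaching $y_3=0$. It arrives there inside the box, with $y_1\le-23.5+O(h)$ and $y_2<0$. Case D then applies and starts the induction. The inequalities needed here are strict, so they persist in $\mathcal U$. **QED**

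Put $J=[f^2(c),f(c)]$. In $G_0$, $J=[736/189,\ 64/9]\approx[3.89,\ 7.11]$.

**Proposition 5.** *For every game in $\mathcal U$, $f^2(I)=f(J)=J$. There is a constant $A$ such that, for every $\eta\in(0,1/2]$ and every interval $V\subset I$ of length at least η, $f^k(V)=J$ whenever $k\ge A\log(1/\eta)$.*

**Proof.** The inequalities $f^2(c)<c<f(c)$ and $f(3)>f^2(c)$ hold in $G_0$, hence in $\mathcal U$. They give $f([3,c])\subset J$ and $f([c,f(c)])=J$, which proves the first claim.

The second is the classical covering argument for slopes above $\sqrt2$. The map $f$ multiplies the length of an interval by at least 1.42 if the interval avoids $c$, and by at least 0.71 in any case. Unless $V$ and $f(V)$ both contain $c$, two iterations thus multiply the length by at least 1.008. After $O(\log(1/\eta))$ iterations, two consecutive images must therefore contain $c$. The second contains $[c,f(c)]$, whose image is $J$. **QED**

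### 4.4 Asymptotic results

**Theorem 1.** *For every game in the open set $\mathcal U$ of three-player dilemmas there are $C,\theta>0$ such that the following holds for small ε and $\alpha(0)\in B$, whatever the initial directions and the outcomes of ties.*

*(i) The system never reaches a border and completes infinitely many laps. Each lap lasts at most $C/\varepsilon$ periods, during which every $\alpha_i$ varies by more than 1/5.*

*(ii) For all $k$, $|r_{k+1}-f(r_k)|\le C\varepsilon$, where $f$ is the expanding tent map of Proposition 3.*

*(iii) There is $k\le C\log(1/\varepsilon)$ such that, for every $\beta\in B$ and every $s\in J$, some initial grid point of $B$ within $\varepsilon^\theta$ of β gives $|r_k-s|\le\varepsilon^\theta$.*

*(iv) There is a probability ν, with a density and with support $J$, such that for almost every $\beta\in B$, if $\alpha(0)\to\beta$ as $\varepsilon\to0$, then for every continuous function φ,*

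$$\lim_{k\to\infty}\ \lim_{\varepsilon\to0}\ \frac1k\sum_{j<k}\varphi(r_j)=\int\varphi\,d\nu.$$

**Proof.** (i) and (ii) follow from Propositions 3 and 4. Indeed, by Table 2, the three coordinates vary along a circuit of $G_0$ by at least $4r$, $80p/3$ and $(27r+131p)/12$. All three numbers are at least 12, and the box has side 50.

(iii) Since $f$ is 1.6-Lipschitz, Proposition 4 gives

$$|r_k-f^k(r(x(0)))|=O(1.6^k\varepsilon). \tag{3}$$

Choose θ with $\theta(1+A\log1.6)<1$. Put $\eta=\varepsilon^\theta$ and $k=\lceil A\log(1/\eta)\rceil$, so that $1.6^k\varepsilon=o(\eta)$.

We have $r=(50(\alpha_2-\alpha_1)+20)/3$. On the points of $B$ within $\eta/2$ of β, the values of $r$ thus cover an interval of length at least η. By Proposition 5, one of these points satisfies $f^k(r)=s$. Start from the nearest grid point of $B$, which is at distance $O(\varepsilon)$. Then (3) and the Lipschitz bound give $|r_k-s|=o(\eta)$.

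(iv) We use a theorem of Lasota and Yorke (1973) and Li and Yorke (1978); see also Boyarsky and Góra (1997, Chapter 8). A map of a compact interval into itself, made of two $C^2$ branches with $\inf|f'|>1$, has a unique absolutely continuous invariant probability ν. This probability is ergodic, and it is equivalent to Lebesgue measure on a finite union of intervals.

Let $V$ be one of these intervals. The support of ν is forward invariant, contains $V$ and lies in $f^2(I)$. By Proposition 5 it equals $J$.

Let $E$ be the set of points whose orbit under $f$ has limiting distribution ν. By the ergodic theorem, $E$ contains almost all of $V$. Moreover $r\in E$ if and only if $f(r)\in E$, and images and preimages of null sets under $f$ are null. By Proposition 5, $E$ contains almost all of $J$, hence almost all of $I$. Finally, (3) identifies the inner limit with an average along the orbit under $f$ of the value of $r$ at β. **QED**

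By Proposition 2, property (i) holds on no open set of two-player dilemmas.

The order of the limits in (iv) matters, since for fixed ε a trajectory without ties is eventually periodic. We now show that exact cycles can themselves be complicated.

**Theorem 2.** *In the game $G_0$, for every $\ell$, there are infinitely many $N$ for which the system has an interior cycle, without ties, made of at least $\ell$ different laps.*

**Proof.** The idea is to choose $N$ so that the rounding errors repeat themselves exactly at each lap.

*Step 1: a periodic orbit of $f$.* Put $\lambda=64/45$ and $\mu=-32/21$. The decreasing branch of (2) has the fixed point $r^*=29\cdot32/159$. For an integer $j$, let

$$s=r^*\,\frac{\mu^j-1}{\lambda\mu^j-1},\qquad\text{so that}\qquad\lambda s=r^*+\mu^{-j}(s-r^*).$$

As $j\to\infty$, $s$ tends to $r^*/\lambda\approx4.10$. The points $r^*+\mu^{-i}(s-r^*)$, $i\ge1$, lie between those for $i=2$ and $i=1$, whose limits are about 5.09 and 6.97. For large $j$, the point $s$ therefore has least period $j+1$ under $f$, and its orbit lies in $I\setminus\{5\}$.

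*Step 2: the choice of $N$.* Since $\mu-1=-53/21$, the prime 29 cannot divide the numerator of $\lambda\mu^j-1$ for two consecutive $j$. Fix a large $j\ge\ell$ for which it does not. By Table 2, the points $P/29$, where $P$ ranges over the vertices of the $j+1$ circuits, then have a common denominator $q$ prime to 29.

Take any large multiple $Z$ of $2q$ with $Z\equiv46\pmod{29}$. Put $\Lambda=Z/29$ and $N=50(Z-46)/29$. All the points $\Lambda P$ have even integer coordinates. Measure $x$, $y$ and $z$ in units of $h$. The grid is then the integer lattice, and $z=29\Lambda-46-x_1-x_3$.

*Step 3: an exact lap.* Let $r$ belong to the orbit. Start after a downward joint move, with centre $\Lambda P_0(r)+(32.5,\,7.5,\,-50.5)$, where $y_1=2.5$ and $y_3=3$. Proposition 1 and Table 1 give the following sequence.

| Rounds | Centre reached | Decisive value |
|---|---|---|
| two of type $\{1,3\}$ | $\Lambda P_0+(35.5,\ 6.5,\ -47.5)$ | $y_3=-1$ |
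| type $\{1\}$, $z>0$ (only if $r>5$) | $\Lambda P_*+(1.5,\ 6.5,\ -47.5)$ | $z=-1$ |
| type $\{1\}$ | $\Lambda P_1+(1.5,\ 6.5,\ -47.5)$ | $y_2=1$ |
| type $\{1,2\}$ | $\Lambda P_2+(-6.5,\ -1.5,\ -47.5)$ | $y_1=-0.5$ |
| type $\{2\}$ | $\Lambda P_3+(-6.5,\ -31.5,\ -47.5)$ | $y_2=-1$ |
| empty type | $\Lambda P_4+(22.5,\ -2.5,\ -18.5)$ | $y_3=1$ |

Here $z$ is evaluated at the midpoint of the next move, which is the centre plus $(1,0,0)$. In each line, the decisive function had the opposite sign one round earlier. The numbers of rounds are integers because the coordinates of the $\Lambda P$ are even. For large $Z$, the remaining signs are those of Proposition 3 and no border is met, since $\Lambda h\to1$.

Next come three rounds of type $\{3\}$ and two of empty type. They lead to $\Lambda P_4+(20.5,\,-4.5,\,-14.5)$, where $y_3=3$. From there the system repeats a block of four rounds of type $\{3\}$ and two of empty type, which shifts the centre by $(-2,-2,6)$. A whole number of blocks leads to

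$$\Lambda P_0(f(r))+(32.5,\,7.5,\,-50.5),$$

where $y_1$ has just passed from $-0.5$ to $2.5$. This is the starting configuration with $f(r)$ in place of $r$. No tie has occurred, and the trajectory closes after exactly $j+1$ different laps. **QED**

## 5 Many-player dilemmas

### 5.1 The games

With two players, $y_1$ and $y_2$ depend only on $\alpha_1+\alpha_2$. With more players this constraint disappears.

**Proposition 6.** *Let $n\ge3$. Let $y_1,\dots,y_n$ be rational affine functions of α which are negative at $\frac12\mathbf 1$. One can compute a dilemma with rational utilities of degree at most two such that $U_i^{\mathbf 1}=y_i$ and the following holds.*

*(∗) A move whose components take exactly two values raises the utility of the players with the larger value and lowers that of the others.*

**Proof.** For distinct $j,k,l$, the derivative in direction $\mathbf 1$ of $(\alpha_j\alpha_k+\alpha_j\alpha_l-\alpha_k\alpha_l)/2$ is $\alpha_j$. That of $\alpha_1$ is 1. Hence $y_i=\mathbf 1\cdot\nabla w_i$ for some $w_i$ of degree at most two, affine in each variable. Put

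$$u_i=w_i+K\sum_j(\alpha_i-\alpha_j),$$

where the integer $K$ exceeds $n$ times a bound on the partial derivatives of all the $w_i$. The added term does not affect $U_i^{\mathbf 1}$. It fixes the signs of the partial derivatives and of the variations in (∗). Finally $u_i(\mathbf 1)-u_i(\mathbf 0)=y_i(\frac12\mathbf 1)<0$. **QED**

By (∗), all non-joint interior moves are regular.

### 5.2 Convergence result

Take $N\ge128$ a multiple of 16. Start from $\alpha(0)=\frac34\mathbf 1$, with player 1 going up and the others going down.

**Theorem 3.** *There are an integer $n$ and a computable sequence of $n$-player dilemmas with rational payoffs such that, from this initial state, the system meets no tie and ends in a 4-cycle within ε of a border point $\alpha^N$ in each coordinate. In each game, either $\alpha^N\to\mathbf 0$ as $N\to\infty$, or $\sum_j\alpha_j^N\ge1/8$ for all these $N$. No algorithm decides, given the game, which case holds.*

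**Proof.** A register machine has finitely many registers holding non-negative integers, and instructions of three kinds. An *increment* adds 1 to a register and jumps. A *test* jumps to one instruction if a register is zero, and otherwise subtracts 1 and jumps to another. The third kind is *halt*. There is a fixed machine for which it is undecidable, given $b$, whether it halts when started with $b$ in its first register and 0 in the others (Minsky 1967). We build one game for each $b$.

*Step 1: the players.* An increment $q$ has one player, also called $q$. A test $q$ has three players $q$, $q^0$ and $q^+$. These are the *machine players*. An increment player *leads to* the successor of her instruction, while $q^0$ and $q^+$ lead to the zero and non-zero successors of $q$. We add player 1, an anchor $a$ and a timer τ. The number of players does not depend on $b$.

Let $k_j$ count the rounds whose type contained $j$. The first two moves act as a round of type $\{1\}$, so we begin with $k_1=1$. Define the following linear forms in $k$.

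- For each register, $R$ is the sum of the $k_q$ over its increments, minus the sum of the $k_{q^+}$ over its tests. For the first register we add $bk_1$.
- For each non-halting instruction $q$, $T_q$ is the sum of the $k_j$ over the players leading to $q$, minus $k_q$. For the initial instruction we add $k_1$.
- Σ is the sum of the $k_j$ over the machine players.

With $R$ the register tested by $q$, put

$$L_q=T_q-k_\tau,\qquad L_{q^0}=T_q-R-k_\tau,\qquad L_{q^+}=k_q-k_{q^0}-k_{q^+}-k_\tau,$$

$$L_\tau=\Sigma-4k_\tau,\qquad L_1=L_a=0.$$

Apply Proposition 6 to the functions

$$y_j(\alpha)=L_j(\alpha-\alpha_a\mathbf 1)+\alpha_a-3/4,$$

after subtracting a further $1/8$ from $y_\tau$. They are negative at $\frac12\mathbf 1$.

*Step 2: the computation.* As long as the types have been non-empty and have excluded $a$, Proposition 1 shows that a round starts at $\frac34\mathbf 1+2\varepsilon k$, with its centre $\varepsilon\mathbf 1/2$ lower. For $j\ne\tau$ we get $y_j(m)=2\varepsilon L_j(k)-\varepsilon/2$, so $j$ belongs to the type if and only if $L_j(k)\ge1$. In particular players 1 and $a$ never do. The timer belongs to the type if and only if $L_\tau(k)\ge N/16+1$.

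Suppose that $k_\tau=0$, that $T_q=1$ for the current instruction, that all other $T$ and all $L_{q^+}$ vanish, and that the $R$ are the register contents. This is true initially.

- If $q$ is an increment, the only machine player in the type is $q$.
- If $q$ tests a zero register, they are $q$ and $q^0$.
- If $q$ tests a non-zero register, the only one is $q$, and in the next round the only one is $q^+$.

In each case, unless the timer intervenes, the same conditions then hold for the next configuration of the machine. When the machine halts, no machine player belongs to the type.

If the machine halts and $N$ is large, the timer never acts. An empty type is then reached with a vector $k$ independent of $N$.

If the machine does not halt, Σ grows by 1 or 2 per round, and the timer eventually acts. Whenever it does, we have $k_\tau=1$ and $N/16<\Sigma\le N/16+4$ after that round. Then $L_\tau\le N/16$. The forms of the machine players were at most 1 before $k_\tau$ was subtracted, so they are now at most 0. The next type is therefore empty.

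In all cases the coordinates stay between $3/4-\varepsilon$ and $7/8+8\varepsilon<1$ up to the first empty type.

*Step 3: the border.* Every $y_j$ decreases in direction $-\mathbf 1$. After the first empty type, the system thus moves jointly down until it reaches $\alpha^N=2\varepsilon k$. The set $F$ of players with $k_j=0$ is then on the border. It contains $a$ but not player 1. Four moves follow, as in the border cycle found by Laslier and Walliser for two players.

1. Everybody tries to go down, but $F$ cannot. By (∗), $F$ gains and the others lose.
2. The others go up and $F$ stays. By (∗), $F$ loses and the others gain.
3. Everybody goes up and loses, since all the $y_j$ are negative.
4. Everybody goes down and gains, which restores the state.

If the machine halts, $\alpha^N=O(1/N)$. Otherwise $\sum_j\alpha_j^N\ge2\varepsilon\Sigma>1/8$. An algorithm separating the two cases would decide halting. **QED**

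## 6 References

Andrade, G. P., Frongillo, R., Piliouras, G. (2023): No-regret learning in games is Turing complete, *ACM Conference on Economics and Computation*.

Banerjee, S., Yorke, J. A., Grebogi, C. (1998): Robust chaos, *Physical Review Letters*, 80.

Boyarsky, A., Góra, P. (1997): *Laws of Chaos*, Birkhäuser.

di Bernardo, M., Budd, C. J., Champneys, A. R. (2001): Corner collision implies border-collision bifurcation, *Physica D*, 154.

Filippov, A. F. (1988): *Differential Equations with Discontinuous Righthand Sides*, Kluwer.

Hirota, D. (2026): When basin probabilities become noncomputable in replicator dynamics, arXiv:2612.02944.

Huck, S., Normann, H.-T., Oechssler, J. (2004): Through trial and error to collusion, *International Economic Review*, 45.

Huck, S., Normann, H.-T., Oechssler, J. (2005): GLAD: a simple adaptive strategy that yields cooperation in dilemma games, *Physica D*, 200.

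Izquierdo, S. S., Izquierdo, L. R. (2015): The "win-continue, lose-reverse" rule in oligopolies: robustness of collusive outcomes, *Advances in Complex Systems*, 18.

Laslier, J.-F., Walliser, B. (2015): Stubborn learning, *Theory and Decision*, 79, 51–93. We refer to the working-paper version.

Lasota, A., Yorke, J. A. (1973): On the existence of invariant measures for piecewise monotonic transformations, *Transactions of the American Mathematical Society*, 186.

Li, T.-Y., Yorke, J. A. (1978): Ergodic transformations from an interval into itself, *Transactions of the American Mathematical Society*, 235.

Minsky, M. (1967): *Computation: Finite and Infinite Machines*, Prentice-Hall.

Peixe, T., Rodrigues, A. A. (2022): Persistent strange attractors in 3D polymatrix replicators, arXiv:2103.11242.

van Strien, S., Sparrow, C. (2011): Fictitious play in 3×3 games: chaos and dithering behaviour, *Games and Economic Behavior*, 73.
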